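\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent{\bf Proof}.\ }{\hfill$\Box$\medskip}
\newcommand{\hu}{\widehat u}
\newcommand{\Ko}{K_{\rm opt}}
\newcommand{\Km}{K_{\rm mix}}
\newcommand{\Kf}{K_{\rm fix}}
\newcommand{\Ki}{K_{\rm int}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\mE}{\mathbb E}

\begin{document}

\begin{center}
\textbf{\Large Sobolev gradients with an optimized weight:\\ determining the rate of convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the gradient method in which the weight $\lambda$ of the inner product $\int\lambda\nabla v\cdot\nabla w+vw$ is optimized at every iteration, together with the step size. Novruzi and Protas, who proposed optimizing the weight, showed that a finite-dimensional projection of the error is quadratically small. The rate at which the whole error decreases was left undetermined. We find the worst-case rate per step for an arbitrary coercive Hessian. For weights constant in space it is given, up to absolute constants, by a convex problem which measures how well the inverse Hessian is approximated by a \emph{sum} of Riesz maps. Optimizing the weight is therefore as effective as drawing it at random from the best fixed distribution, and no more. For piecewise constant weights, in any dimension, the same holds up to a power of the logarithm of their range. We also show that for constant weights the rate is determined, up to a logarithm, by the interpolation constant of the Hessian between $L^2$ and $H^1$. Finally, for energies which are smooth and strongly convex only in an intermediate space, a safeguarded version of the method converges like $\exp(-c\sqrt n)$ without knowledge of that space. In a model problem no sequence of constant weights does better, while every fixed one converges at best algebraically.
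\end{abstract}

\tableofcontents

\section{Introduction}

This work concerns steepest descent for the problem
\begin{equation}\label{e:min}
e(\hu)=\min\{e(u),\ u\in H\},
\end{equation}
and the gain obtained by changing, from one iteration to the next, the inner product which defines the gradient. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The space $H$ is $H^1_0(\Omega)$ or a nonzero closed subspace of it, such as a finite element space, with the norm $\|v\|_H=\|\nabla v\|_{L^2}$. A \emph{weight} is a positive function $\lambda$ with $\lambda,1/\lambda\in L^\infty(\Omega)$. It defines the inner product
\begin{equation}\label{e:ip}
(v,w)_\lambda=\int_\Omega\lambda\,\nabla v\cdot\nabla w+vw\,dx,
\qquad \|v\|_\lambda=(v,v)_\lambda^{1/2},
\end{equation}
and the Riesz map $R_\lambda:H'\to H$, given by $(R_\lambda f,v)_\lambda=\langle f,v\rangle$. The element $R_\lambda e'(u)$ is the Sobolev gradient of $e$ \cite{Neu}. When the weight is kept fixed, the behavior of the method is described by a classical result of Kantorovich \cite{Kan}.

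\begin{theorem}\label{th:kan}
Let $e$ be quadratic, and let $K<\infty$ be the ratio of the supremum to the infimum of $e''(\hu;v,v)/\|v\|_\lambda^2>0$. A step $u\mapsto\widetilde u$ along $-R_\lambda e'(u)$ with exact line search satisfies
\[
e(\widetilde u)-e(\hu)\le\Big(1-\frac{4K}{(K+1)^2}\Big)\big(e(u)-e(\hu)\big),
\]
and this factor is the best possible.
\end{theorem}

It has long been observed in computations that tuning a constant weight, which is the square of a smoothing length, can reduce the number of iterations considerably, see for example \cite{PBH}. To explain this effect and to replace tuning by a rule, Novruzi and Protas \cite{NP} proposed to select the weight at each iteration by minimizing Newton's quadratic model. Their method is stated as Algorithm \ref{alg:opt}. In \cite{NP} the step size $\kappa$ is fixed, whereas here it is optimized too, so our lower bounds apply to both versions.

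\begin{algorithm}
\begin{algorithmic}[1]
\STATE set $u=u_0$
\REPEAT
\STATE among $g=\kappa R_\lambda e'(u)$, with $\kappa>0$ and $\lambda\in\Lambda$, minimize $\frac12e''(u;g,g)-e'(u;g)$
\STATE replace $u$ by $\widetilde u=u-g$
\UNTIL{$e'(u)$ is small enough}
\end{algorithmic}
\caption{Gradient method optimized over a set $\Lambda$ of weights}
\label{alg:opt}
\end{algorithm}

For weights with $N$ degrees of freedom, it is shown in \cite{NP} that the projection of the new error onto a subspace of dimension at most $N$ is quadratically small. This does not tell how fast the whole error decreases, nor whether the method is faster than a well chosen fixed weight. Our aim is to answer these questions with a counterpart of Theorem \ref{th:kan}.

Write the best factor for Algorithm \ref{alg:opt} as $1-1/\Ko$, and let $\Kf$ be the infimum of the condition numbers obtained with one fixed weight. Our main result is that, when $\Lambda$ consists of the constant weights,
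\begin{equation}\label{e:main}
\Ko\le\Km\le C\Ko,
\qquad
\tfrac14\Ki\le\Ko\le C\,\Ki\log(2\Kf),
\end{equation}
with an absolute constant $C$ (Theorems \ref{th:mix} and \ref{th:int}). Here $\Km$ is the value of a convex problem in which the inverse Hessian is compared with sums of Riesz maps, and $\Ki$ is the squared interpolation constant of the Hessian norm between $L^2$ and $H^1$. The Hessian need not be local, have regular coefficients, or commute with the Laplacian. In particular, whenever it defines an interpolation norm, optimizing one length scale replaces the condition number by at most its logarithm. The first relation in \eqref{e:main} extends to the space-dependent weights of \cite{NP} with a logarithmic loss (Theorem \ref{th:cells}). We also obtain a global rate, of optimal form, for non-quadratic energies with $\Kf=\infty$ (Theorems \ref{th:root} and \ref{th:model}).

Existing rates for Sobolev gradients concern metrics prescribed in advance or by a formula in $u$, see \cite{HHP,ZZ} for recent accounts. Kar\'atson and Neuberger \cite{KN} optimize over a class of inner products large enough to recover Newton's method. The guarantees for learning a preconditioner in \cite{GCYU,KPSH} are stated relative to a fixed one, and \eqref{e:main} shows that this benchmark can be exponentially pessimistic. Closest to our analysis is the work of Griebel and Oswald \cite{GO}, who bound the rates of greedy and randomized Schwarz methods through an additive preconditioner. The easy inequality $\Ko\le\Km$ follows their idea, and optimal sampling probabilities are known to solve semidefinite programs \cite{Gow}. The new and difficult part is the converse: exact optimization gains nothing more, although it may exploit cancellations along a continuum of weights. Logarithmic or root-exponential bounds for combinations of resolvents are familiar from ADI methods \cite{PR}, rational approximation \cite{New} and fractional powers \cite{BP}, where the function of the operator to be approximated is known. The other tools we borrow are credited where they are used.

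Section \ref{sec:method} introduces the quantities in \eqref{e:main}, and Section \ref{sec:errors} contains the error analysis. Section \ref{sec:choice} discusses other ways of choosing the weights and their cost. A model problem is solved in Section \ref{sec:model}, and Section \ref{sec:final} concludes.

\section{The optimized method and its condition number}
\label{sec:method}

Except in Sections \ref{s:weak} and \ref{sec:model}, we assume that $e$ is $C^2$ near $\hu$ and that $A=e''(\hu):H\to H'$ satisfies
\begin{equation}\label{e:mM}
m\|v\|_H^2\le\|v\|_A^2:=\langle Av,v\rangle\le M\|v\|_H^2
\end{equation}
with some $m,M>0$. These two numbers will not enter our estimates. On $H'$ we use the inner product $(f,z)_*=\langle f,A^{-1}z\rangle$, with norm $\|\cdot\|_*$, and the forms
\[
Q_\lambda(f,z)=\langle f,R_\lambda z\rangle,\qquad Q_\lambda(f)=Q_\lambda(f,f).
\]
If $e$ is quadratic and $f=e'(u)$, then $2(e(u)-e(\hu))=\|u-\hu\|_A^2=\|f\|_*^2$. The step $\kappa R_\lambda f$ changes this number into
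\begin{equation}\label{e:step}
\|f-\kappa AR_\lambda f\|_*^2=\|f\|_*^2-2\kappa Q_\lambda(f)+\kappa^2\|R_\lambda f\|_A^2 .
\end{equation}
Minimizing over $\kappa$ and $\lambda$, we see that the best factor in the estimate
\begin{equation}\label{e:rate}
e(\widetilde u)-e(\hu)\le\Big(1-\frac1{\Ko}\Big)\big(e(u)-e(\hu)\big)
\end{equation}
is given by
\begin{equation}\label{e:Kopt}
\Ko=\sup_{f\ne0}\ \inf_{\lambda\in\Lambda}\frac{\|f\|_*^2\,\|R_\lambda f\|_A^2}{Q_\lambda(f)^2}.
\end{equation}
If the minimum in Algorithm \ref{alg:opt} is not attained, \eqref{e:rate} is understood in the limit along a minimizing sequence.

\begin{remark}
For a non-quadratic energy, $1-1/\Ko$ is the upper limit of $(e(\widetilde u)-e(\hu))/(e(u)-e(\hu))$ as $u\to\hu$. Indeed, $e'$ maps neighborhoods of $\hu$ onto neighborhoods of $0$, and $e''(u)\to A$. Moreover, with the optimal $\kappa$ the step is $O(\|e'(u)\|_*)$ uniformly in $\lambda$, so that all Taylor remainders are $o(\|e'(u)\|_*^2)$.
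\end{remark}

To compare different weights we normalize them by
\[
\mu(\lambda)=\sup_{v\ne0}\frac{\|v\|_A^2}{\|v\|_\lambda^2}=\sup_{z\ne0}\frac{Q_\lambda(z)}{\|z\|_*^2},
\qquad P_\lambda=\frac{Q_\lambda}{\mu(\lambda)}.
\]
Thus $P_\lambda$ is a positive form of norm one on $(H',\|\cdot\|_*)$, and
\begin{equation}\label{e:safe}
\|R_\lambda f\|_A^2\le\mu(\lambda)Q_\lambda(f).
\end{equation}
We define, with finite sums, $w_j\ge0$ and $\lambda_j\in\Lambda$,
\begin{equation}\label{e:Kmix}
\Km=\inf\Big\{\sum_jw_j,\quad \sum_jw_jP_{\lambda_j}(f)\ge\|f\|_*^2\ \ \forall f\in H'\Big\}.
\end{equation}
Allowing only one term in \eqref{e:Kmix} gives $\Kf$. The link between \eqref{e:Kopt} and \eqref{e:Kmix} will be provided by
\[
\cS=\{y\in H',\ P_\lambda(y)\le1\ \ \forall\lambda\in\Lambda\},
\qquad \Theta=\sup_{y\in\cS}\|y\|_*^2 .
\]
The set $\cS$ contains the unit ball of $\|\cdot\|_*$, and by homogeneity
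\begin{equation}\label{e:Theta}
\|f\|_*^2\le\Theta\sup_{\lambda\in\Lambda}P_\lambda(f),\qquad f\in H'.
\end{equation}

\begin{proposition}\label{p:easy}
For every set of weights, $\Ko\le\Theta\le\Km\le\Kf$.
\end{proposition}
\begin{pf}
By \eqref{e:safe}, $Q_\lambda(f)^2/\|R_\lambda f\|_A^2\ge P_\lambda(f)$, so the first inequality follows from \eqref{e:Theta}. For the second, take $f\in\cS$ in \eqref{e:Kmix}. The third holds by definition.
\end{pf}

The next result gives a first lower bound. Its proof adapts the extremal vectors of Kantorovich's inequality.

\begin{proposition}\label{p:dom}
If $Q_\lambda(y)\le Q_\lambda(x)$ for all $\lambda\in\Lambda$, then $\|y\|_*^2\le4\Ko\|x\|_*^2$.
\end{proposition}
\begin{pf}
Since $\Ko\ge1$, we may assume $\|x\|_*=1$ and $U=\|y\|_*^2>1$. Put $f=y+x$. For all $\kappa>0$ and $\lambda\in\Lambda$,
\[
(y-x,f-\kappa AR_\lambda f)_*=U-1+\kappa\big(Q_\lambda(x)-Q_\lambda(y)\big)\ge U-1 .
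\]
As $\|y-x\|_*\|f\|_*\le U+1$, we obtain $\|f-\kappa AR_\lambda f\|_*\ge\frac{U-1}{U+1}\|f\|_*$. Hence $\Ko\ge(U+1)^2/(4U)\ge U/4$.
\end{pf}

\begin{remark}
Enlarging $\Lambda$ may bring no gain. Let $H=H^1_0(\Omega)$ and $\|v\|_A^2=\|v\|_H^2+\rho(\int_\Omega v)^2$, with $\rho\ge1$. Take $x=1$ and a fixed nonconstant function $y$ with $|y|\le1$. By the maximum principle, $Q_\lambda(x)-Q_\lambda(y)=\langle x-y,R_\lambda(x+y)\rangle\ge0$ for every weight. We have $\|x\|_*^2\le1/\rho$, while testing with a function of mean zero bounds $\|y\|_*$ from below independently of $\rho$. So $\Ko\ge c\rho$ even if $\Lambda$ contains all weights, whereas the weight $\lambda=1$ has condition number $O(\rho)$.
\end{remark}

\section{Error analysis}
\label{sec:errors}

We call a finite set $F\subset\Lambda$ a \emph{net} if for every $\lambda\in\Lambda$ there is $\lambda'\in F$ with $P_\lambda\le2P_{\lambda'}$. The following dual form of \eqref{e:Kmix} will be used twice.

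\begin{proposition}\label{p:dual}
For every nonempty finite set $F\subset\Lambda$ there is a centered Gaussian vector $\xi$, with values in a finite-dimensional subspace of $H'$, such that $\mE P_\lambda(\xi)\le1$ for $\lambda\in F$ and $\mE\|\xi\|_*^2\ge\Km/2$.
\end{proposition}
\begin{pf}
Consider the vectors $c=(\sum_iP_\lambda(y_i))_{\lambda\in F}$, where $(y_i)$ is a finite family with $\sum_i\|y_i\|_*^2=1$. They form a convex subset of $\mathbb R^F$. Let $\gamma>0$ be the infimum of $\max_\lambda c_\lambda$ on it. Separating this set from $\{c,\ \max_\lambda c_\lambda<\gamma\}$, we obtain a probability vector $p$ with $\sum_\lambda p_\lambda P_\lambda(f)\ge\gamma\|f\|_*^2$ for all $f$. Therefore $\Km\le1/\gamma$. Now take a family with $\max_\lambda c_\lambda\le2\gamma$ and set $\xi=(2\gamma)^{-1/2}\sum_i\chi_iy_i$, with independent standard normal variables $\chi_i$.
\end{pf}

\subsection{Error analysis: constant weights}
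\label{s:const}

Here $\Lambda=(0,\infty)$, and we write $t$ or $s$ for a constant weight. Since $H$ is compactly embedded in $L^2(\Omega)$, it has an orthonormal basis $(\psi_k)$ which is also orthogonal in $L^2(\Omega)$. Put $\tau_k=\|\psi_k\|_{L^2}^2$, so that $\tau_k\to0$ if $\dim H=\infty$. Writing $v=\sum_kv_k\psi_k$ and $f_k=\langle f,\psi_k\rangle$, we have
\begin{equation}\label{e:Q}
Q_t(f,z)=\sum_k\frac{f_kz_k}{t+\tau_k},
\qquad Q_t(f)\ge\min\{1,s/t\}\,Q_s(f).
\end{equation}
It follows that $\mu$ is continuous and nonincreasing, and that $t\mu(t)$ is nondecreasing. Also, $t\mu(t)\le M$. If $z\in\cS$ and $|z'_k|\le|z_k|$ for all $k$, then $z'\in\cS$.

\begin{proposition}\label{p:groth}
There exists a net, and $\Km\le2\pi\Theta$.
\end{proposition}
\begin{pf}
If $\dim H<\infty$, put $t_0=\min\tau_k$. For $t\le t_0$ we then have $Q_t\le2Q_{t_0}$ and $\mu(t)\ge\mu(t_0)$. If $\dim H=\infty$, then $t\mu(t)\ge\sup_k mt/(t+\tau_k)=m$. In this case we choose $t_0$ with $t_0\mu(t_0)\le2\inf_t t\mu(t)$ and use $tQ_t\le t_0Q_{t_0}$ for $t\le t_0$. In both cases $P_t\le2P_{t_0}$ for $t\le t_0$.

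Next take $t_1=2^lt_0\ge\max\tau_k$. For $t\ge t_1$ we have $tQ_t\le2t_1Q_{t_1}$, and so $P_t\le2P_{t_1}$. Finally, $P_t\le2P_s$ for $s\le t\le2s$. Thus $F=\{t_0,2t_0,\dots,t_1\}$ is a net.

The rest is the Gaussian proof of the little Grothendieck inequality, see \cite[Section 5]{Pis}. Let $\xi$ be given by Proposition \ref{p:dual}, and put $\sigma_k^2=\mE\xi_k^2$ and $v=A^{-1}\xi$. If $y_k=\pm\sigma_k$, then $P_t(y)=\mE P_t(\xi)\le2$ for all $t$, so $\|y\|_*^2\le2\Theta$. Choosing the signs to be those of $v_k$ gives $\sum_k\sigma_k|v_k|\le\sqrt{2\Theta}\,\|v\|_A=\sqrt{2\Theta}\,\|\xi\|_*$. Each $v_k$ is a centered Gaussian variable, so
\[
\mE\|\xi\|_*^2=\sum_k\mE\,\xi_kv_k\le\sum_k\sigma_k(\mE v_k^2)^{1/2}
=\sqrt{\frac\pi2}\;\mE\sum_k\sigma_k|v_k|\le\big(\pi\Theta\,\mE\|\xi\|_*^2\big)^{1/2}.
\]
Hence $\Km/2\le\mE\|\xi\|_*^2\le\pi\Theta$.
\end{pf}

The main task is to bound $\Theta$ by $\Ko$. A residual $y\in\cS$ of large norm defeats all the steps with $\kappa\mu(t)\le1$, but the line search may find a much longer step. We will add to $y$ a residual $x$ which makes long steps too expensive, for all $t$ at once.

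We first separate the scales by means of a discretizing sequence, a standard device of interpolation theory \cite{BK,Jan}. For $Z\subset(0,\infty)$, let $z^Z$ be obtained from $z$ by setting to zero the coordinates with $\tau_k\notin Z$. Comparing $t+\tau_k$ with $s+\tau_k$ in \eqref{e:Q}, we find for $z\in\cS$ and $s,t>0$
\begin{equation}\label{e:tails}
Q_t(z^{(0,s]})\le\frac{2s\mu(s)}{t},\qquad Q_t(z^{(s,\infty)})\le2\mu(s).
\end{equation}
Fix $q=38400$ and a nonzero $y\in\cS$ with finitely many nonzero coordinates. By truncation, $\Theta$ is the supremum of $\|y\|_*^2$ over such $y$. Take $0<s_0<\min\{\tau_k,\ y_k\ne0\}$, and let $s_{i+1}$ be the smallest $s>s_i$ such that
\begin{equation}\label{e:seq}
\mu(s)\le\mu(s_i)/q\qquad\text{and}\qquad s\mu(s)\ge q\,s_i\mu(s_i).
\end{equation}
Since $s\mu(s)\le M$, the sequence ends at some $s_r$. Put $s_{-1}=0$, $s_{r+1}=\infty$ and, for $0\le i\le r$,
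\[
Z_i=(s_{i-1},s_{i+1}]\cap(0,\infty),\qquad \omega_i(t)=\mu(s_i)\min\{1,s_i/t\}.
\]

\begin{proposition}\label{p:scales}
There are disjoint sets $Y_i\subset Z_i$, $0\le i\le r$, with union $(s_0,\infty)$, such that for all $z\in\cS$ and $t>0$
\begin{equation}\label{e:bands}
Q_t(z^{Y_i})\le4q\,\omega_i(t),\qquad P_{s_i}(z-z^{Z_i})\le4/q .
\end{equation}
\end{proposition}
\begin{pf}
The second estimate follows from \eqref{e:tails} and \eqref{e:seq}. For $0\le i<r$, one of the inequalities \eqref{e:seq} is an equality at $s=s_{i+1}$. We include $(s_i,s_{i+1}]$ in $Y_{i+1}$ if the first one is, and in $Y_i$ otherwise. We include $(s_r,\infty)$ in $Y_r$. Note that $s\mu(s)<qs_r\mu(s_r)$ for all $s$, because $\mu(s)\to0$ as $s\to\infty$ and the sequence ends at $s_r$.

Suppose that $(s_{i-1},s_i]\subset Y_i$. Then $\mu(s_{i-1})=q\mu(s_i)$, and on this interval $(s_{i-1}+\tau)/(t+\tau)\le2\min\{1,s_i/t\}$. Since $Q_{s_{i-1}}(z)\le\mu(s_{i-1})$, the interval contributes at most $2q\omega_i(t)$ to $Q_t(z^{Y_i})$.

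Suppose that the interval to the right of $s_i$ is in $Y_i$, and let $s$ be a point of it. Then $s\mu(s)\le qs_i\mu(s_i)$, and $(s+\tau)/(t+\tau)\le2s/\max\{t,s_i\}$ for $\tau\in(s_i,s]$. Hence $Q_t(z^{(s_i,s]})\le2q\omega_i(t)$. We conclude by taking $s=s_{i+1}$, or $s\to\infty$ if $i=r$.
\end{pf}

The next proposition is the key step. It provides a residual which is large at the selected scales, together with test vectors whose coordinates have the same signs as those of the residual. These signs rule out cancellation at the intermediate values of $t$.

\begin{proposition}\label{p:align}
Let $\cI\neq\emptyset$ be the set of even, or the set of odd, indices in $\{0,\dots,r\}$. There exist $x=\sum_{i\in\cI}x^{Z_i}\in H'$ and vectors $\zeta_j\in H'$, $j\in\cI\pm1$, with $\|\zeta_j\|_*\le1$, such that for all $i\in\cI$ and $t>0$
\begin{equation}\label{e:align}
x^{Z_i}\in\cS,\qquad
Q_t(\zeta_{i\pm1},x^{Z_i})\ge Q_t(x^{Z_i})\ge\frac{\omega_i(t)}{1600}.
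\end{equation}
\end{proposition}
\begin{pf}
For $i\in\cI$ choose $z_i$ with $\|z_i\|_*=1$ and $P_{s_i}(z_i)\ge3/4$. Put $z_i=0$ for $i\notin\cI$, and
\[
\zeta_j=\tfrac13z_{j-1}+\tfrac23z_{j+1}.
\]
Whatever the signs of the vectors $z_i$, we have $P_{s_i}(\zeta_{i-1},z_i)\ge\frac23\cdot\frac34-\frac13=\frac16$ for $i\in\cI$. Proceeding in increasing order of $i\in\cI$, we replace $z_{i+2}$ by $-z_{i+2}$ if necessary, so that $P_{s_i}(\zeta_{i-1},z_{i+2})\ge0$. Then
\begin{equation}\label{e:overlap}
P_{s_i}(\zeta_{i-1},\zeta_{i+1})\ge\tfrac1{18},\qquad i\in\cI .
\end{equation}

The intervals $Z_i$, $i\in\cI$, are disjoint. For $\tau_k\in Z_i$, let $\alpha$ and $\alpha'$ be the $k$th coordinates of $\zeta_{i-1}$ and $\zeta_{i+1}$. If $\alpha\alpha'>0$, let $x_k$ be the one of smaller modulus. In all other cases put $x_k=0$. Then
\[
|x_k|\le|\alpha|,\qquad x_k\alpha\ge x_k^2,\qquad x_k\alpha'\ge x_k^2,\qquad
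\alpha\alpha'\le|x_k|(|\alpha|+|\alpha'|).
\]
Since $\zeta_{i\pm1}\in\cS$, the first three relations give $x^{Z_i}\in\cS$ and the first inequality in \eqref{e:align}. In \eqref{e:overlap} we use the fourth relation on $Z_i$, and \eqref{e:bands} outside $Z_i$. By the Cauchy--Schwarz inequality,
\[
\tfrac1{18}\le2P_{s_i}(x^{Z_i})^{1/2}+4/q .
\]
As $4/q\le1/180$, this gives $P_{s_i}(x^{Z_i})\ge1/1600$. The last inequality in \eqref{e:align} now follows from \eqref{e:Q}.
\end{pf}

We can now determine the rate of Algorithm \ref{alg:opt}.

\begin{theorem}\label{th:mix}
Let $\Lambda=(0,\infty)$. There is an absolute constant $C$ such that, for every space $H$ and every Hessian satisfying \eqref{e:mM},
\[
\Ko\le\Km\le C\,\Ko .
\]
\end{theorem}
\begin{pf}
By Propositions \ref{p:easy} and \ref{p:groth}, it suffices to prove $\|y\|_*^2\le100q^4\Ko$ for the vector $y$ fixed above. Since $y=\sum_iy^{Y_i}$, one of the two parity classes $\cI$ is such that $y'=\sum_{i\in\cI}y^{Y_i}$ satisfies $\|y'\|_*\ge\|y\|_*/2$. Take $x$ and $\zeta_j$ from Proposition \ref{p:align}, and put
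\[
f=x\pm q^{-2}y',
\]
with the sign chosen so that $\|f\|_*\ge q^{-2}\|y'\|_*$. We claim that
\begin{equation}\label{e:claim}
Q_t(f)\le5\,\|R_tf\|_A\qquad\text{for all }t>0 .
\end{equation}
By \eqref{e:Kopt}, this gives $\Ko\ge\|f\|_*^2/25\ge q^{-4}\|y\|_*^2/100$, as required.

Fix $t$. If $t\le s_i$ for all $i\in\cI$, put $j=\min\cI-1$. Otherwise put $j=1+\max\{i\in\cI,\ s_i<t\}$. The set $\cJ=\cI\cap\{j-1,j+1\}$ consists of the one or two selected scales adjacent to $t$. Let
\[
\omega=\sum_{i\in\cJ}\omega_i(t),\qquad G=\sum_{i\in\cJ}Q_t(x^{Z_i})\ge\frac{\omega}{1600}.
\]
For the remaining scales put $\delta_i=\sup_{z\in\cS}Q_t(z^{Z_i})$. From \eqref{e:tails} and \eqref{e:seq} we obtain, for $i\in\cI$,
\begin{align*}
\delta_i&\le2s_{i+1}\mu(s_{i+1})/t\le2q^{-(j-2-i)}\,\omega_{j-1}(t)&&\text{if }i\le j-3,\\
\delta_i&\le2\mu(s_{i-1})\le2q^{-(i-j-2)}\,\omega_{j+1}(t)&&\text{if }i\ge j+3 .
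\end{align*}
Therefore $\sum_{i\in\cI\setminus\cJ}\delta_i\le4\omega/q$.

The vectors $\zeta_j$, $x^{Z_i}$ and $y^{Y_i}$ belong to $\cS$. We use \eqref{e:align} and \eqref{e:bands} for $i\in\cJ$, and the bound $\delta_i$ for $i\in\cI\setminus\cJ$. With the Cauchy--Schwarz inequality on each set $Z_i$ or $Y_i$, this gives
\begin{align*}
Q_t(\zeta_j,x)&\ge G-4\omega/q,& Q_t(x)&\le G+4\omega/q,\\
|Q_t(\zeta_j,y')|&\le4q\omega+4\omega/q,& Q_t(y')&\le4q\omega+4\omega/q .
\end{align*}
Since $12\omega/q=\omega/3200\le G/2$, it follows that
\begin{align*}
\|R_tf\|_A&\ge\langle\zeta_j,R_tf\rangle=Q_t(\zeta_j,f)\ge G-12\omega/q\ge G/2,\\
Q_t(f)&\le2Q_t(x)+2q^{-4}Q_t(y')\le2G+12\omega/q\le5G/2 .
\end{align*}
This proves \eqref{e:claim}.
\end{pf}

To recognize the Hessians for which the rate is good, we introduce
\[
\Ki=\sup\frac{\|Tv\|_A^2}{\|v\|_A^2},
\]
where the supremum is over all $v\ne0$ and all linear maps $T:H\to H$ which are contractions for both $\|\cdot\|_{L^2}$ and $\|\cdot\|_H$. Thus $\Ki=1$ for every exact interpolation norm. Examples are the norms of $H^s$, $0\le s\le1$, defined by $\|v\|_{H^s}^2=\sum_k\tau_k^{1-s}v_k^2$, see \cite{BL}.

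\begin{theorem}\label{th:int}
Let $\Lambda=(0,\infty)$. There is an absolute constant $C$ such that
\[
\tfrac14\Ki\le\Ko\le C\,\Ki\log(2\Kf).
\]
\end{theorem}
\begin{pf}
A map $T$ is a contraction for both norms if and only if it is one for every $\|\cdot\|_t$. For the adjoint $S:H'\to H'$ this means that $Q_t(Sx)\le Q_t(x)$ for all $x$ and $t$. The norm of $S$ for $\|\cdot\|_*$ equals that of $T$ for $\|\cdot\|_A$, so the lower bound follows from Proposition \ref{p:dom}.

For the upper bound, let $y$, $s_i$, $Y_i$ and $Z_i$ be as above. For $0\le i\le r$ choose $z_i$ with $\|z_i\|_*=1$ and $P_{s_i}(z_i)\ge3/4$. By \eqref{e:bands}, $a_i=P_{s_i}(z_i^{Z_i})\ge1/2$. Define
\[
S_ix=a_i^{-1}P_{s_i}(z_i^{Z_i},x)\,y^{Y_i}.
\]
Then $S_iz_i=y^{Y_i}$. By the Cauchy--Schwarz inequality, \eqref{e:bands} and \eqref{e:Q},
\[
Q_t(S_ix)\le2P_{s_i}(x^{Z_i})\cdot4q\,\omega_i(t)\le8q\,Q_t(x^{Z_i}).
\]
Let $\epsilon_i$ be independent random signs and $S=\sum_i\epsilon_iS_i$. The sets $Y_i$ are disjoint and each point lies in at most two of the $Z_i$, so $Q_t(Sx)\le16q\,Q_t(x)$. Hence $\|Sx\|_*^2\le16q\Ki\|x\|_*^2$. Since $y=\mE\,S(\sum_i\epsilon_iz_i)$, we obtain
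\begin{equation}\label{e:count}
\|y\|_*^2\le16q\,\Ki\,\mE\Big\|\sum_i\epsilon_iz_i\Big\|_*^2=16q\,\Ki\,(r+1).
\end{equation}

It remains to count the scales. Let $t_*$ be a weight with condition number $K\le2\Kf$. Then $\mu(t)$ lies between $\mu_*(t)/K$ and $\mu_*(t)$, where
\[
\mu_*(t)=\mu(t_*)\sup_k\frac{t_*+\tau_k}{t+\tau_k}.
\]
The function $\mu_*$ is a multiple of $1/(t+\inf\tau_k)$ for $t\le t_*$, and of $1/(t+\max\tau_k)$ for $t\ge t_*$. So $(0,\infty)$ is the union of at most four intervals, on each of which $\mu(t)$ or $t\mu(t)$ varies by a factor of at most $2K$. By \eqref{e:seq}, $r+1\le4+4\log_q(4\Kf)$. We conclude using \eqref{e:count} and $\Ko\le\Theta$.
\end{pf}

\begin{remark}
These proofs use only the representation \eqref{e:Q}. They apply equally to the weights $t\lambda_0(x)$ with a fixed profile $\lambda_0$, to the pair $L^2$, $H^p_0$, and to any pencil $B_0+tB_1$ of positive definite matrices. The constants they give are very large, and we have not tried to reduce them.
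\end{remark}

\subsection{Error analysis: space-dependent weights}
\label{s:cells}

As in \cite{NP}, let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$. Let $\Lambda$ consist of the weights which are constant on each $\Omega_i$ and take values in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $F\subset\Lambda$ consist of those whose values are of the form $2^l\lambda_-$, and put
\[
\nu=|F|\le\big(1+\log_2(\lambda_+/\lambda_-)\big)^N .
\]
For each $\lambda\in\Lambda$ there is $\lambda'\in F$ with $\lambda'\le\lambda\le2\lambda'$. Then $Q_\lambda\le Q_{\lambda'}\le2Q_\lambda$, and consequently
\begin{equation}\label{e:net}
\tfrac12P_{\lambda'}\le P_\lambda\le2P_{\lambda'}.
\end{equation}
In particular, $F$ is a net.

\begin{theorem}\label{th:cells}
For every partition and every Hessian satisfying \eqref{e:mM},
\[
\Ko\le\Km\le16\log(2\nu)\,\Theta\le256\,\nu^2\log(2\nu)\,\Ko .
\]
\end{theorem}
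\begin{pf}
The first inequality is in Proposition \ref{p:easy}. For the second we use randomized rounding, as in \cite{NRT}. Let $\xi$ be given by Proposition \ref{p:dual}. For $\lambda\in F$, the variable $P_\lambda(\xi)$ is a combination of squares of standard normal variables, with nonnegative coefficients of sum at most one. By Jensen's inequality, $\mE\exp(P_\lambda(\xi)/4)\le\sqrt2$, and hence $\mE\max_{\lambda\in F}P_\lambda(\xi)\le4\log(2\nu)$. From \eqref{e:Theta} and \eqref{e:net} we get $\Km/2\le\mE\|\xi\|_*^2\le8\log(2\nu)\Theta$.

For the third inequality, let $\lambda\in F$ and choose a unit vector $z$ with $P_\lambda(z)\ge1/2$. The functional $x\mapsto P_\lambda(x,z)/P_\lambda(z)^{1/2}$ has norm at least $2^{-1/2}$, and its square is at most $P_\lambda(x)$. So there is a unit vector $b_\lambda$ with $P_\lambda(x)\ge\frac12(x,b_\lambda)_*^2$ for all $x$.

Following Bang \cite{Bang}, choose signs which maximize the norm of $x=\sum_{\lambda\in F}\epsilon_\lambda b_\lambda$. The inequality $\|x-2\epsilon_\lambda b_\lambda\|_*\le\|x\|_*$ gives $|(x,b_\lambda)_*|\ge1$. By \eqref{e:net}, $P_\lambda(2x)\ge1$ for all $\lambda\in\Lambda$. Thus $Q_\lambda(y)\le Q_\lambda(2x)$ for all $y\in\cS$ and $\lambda\in\Lambda$. Since $\|x\|_*\le\nu$, Proposition \ref{p:dom} yields $\Theta\le16\nu^2\Ko$.
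\end{pf}

\begin{remark}
Consider discretizations with mesh size $h\to0$, with $N$ fixed and $\lambda_+/\lambda_-$ bounded by a power of $1/h$. Then $\Ko$ and $\Km$ differ at most by a power of $\log(1/h)$. The convex problem \eqref{e:Kmix} therefore gives the exact exponent with which the rate deteriorates under refinement.
\end{remark}

\subsection{Error analysis: energies coercive in a weaker norm}
\label{s:weak}

Theorem \ref{th:int} suggests that the method remains useful when $\Kf=\infty$. We keep the basis of Section \ref{s:const}. Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varphi(\tau)/\tau$ nonincreasing, and let $X$ be the completion of $H$ for the norm
\[
\|v\|_X^2=\sum_k\varphi(\tau_k)v_k^2 .
\]
The choice $\varphi(\tau)=\tau^{1-s}$ gives $X=H^s$. In place of \eqref{e:mM}, we assume that $e:X\to\mathbb R$ is differentiable and that
\begin{gather}
\frac m2\|v\|_X^2\le e(u+v)-e(u)-e'(u;v)\le\frac M2\|v\|_X^2,\qquad u,v\in X,\label{e:X}\\
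\sum_k\varphi(\tau_k)^{1-\delta}\,\hu_k^2<\infty\quad\text{for some }\delta\in(0,1],\label{e:reg}
\end{gather}
where $\hu$ is the minimizer in $X$. For $X=H^s$ with $s<1$, condition \eqref{e:reg} means that $\hu\in H^{s'}$ for some $s'>s$.

Let $\Lambda$ be any set of weights containing the positive constants. Algorithm \ref{alg:safe} optimizes the energy itself, and prevents the weight from degenerating too quickly. It does not use $\varphi$, $\delta$, $m$ or $M$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE choose $u_0\in H$ and $a\in(0,1]$
\FOR{$n=0,1,2,\dots$}
\STATE set $\beta_n=\exp(-a\sqrt n)$ and $f=e'(u_n)$
\STATE call $g=\kappa R_\lambda f$, with $\kappa>0$ and $\lambda\in\Lambda$, admissible if $\lambda\ge\beta_n\kappa$ in $\Omega$ and $e(u_n-g)\le e(u_n)-\frac12\langle f,g\rangle$
\STATE choose an admissible $g$ for which $e(u_n)-e(u_n-g)$ is at least half of its supremum over admissible steps
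\STATE set $u_{n+1}=u_n-g$
\ENDFOR
\end{algorithmic}
\caption{Optimized method with a safeguard}
\label{alg:safe}
\end{algorithm}

\begin{theorem}\label{th:root}
Assume \eqref{e:X} and \eqref{e:reg}. For every $u_0\in H$, the iterates of Algorithm \ref{alg:safe} satisfy
\[
e(u_n)-e(\hu)\le C\exp(-\sigma\sqrt n),\qquad
\sigma=\frac1{5120}\min\Big\{\delta a,\frac{m}{aM}\Big\},
\]
with $C$ independent of $n$.
\end{theorem}
\begin{pf}
Put $E_n=e(u_n)-e(\hu)$, $\Delta_n=E_n-E_{n+1}$, $K=M/m$ and $p_k=M\varphi(\tau_k)$. Each step may create errors at scales too fine to be reached by the admissible weights. As in the analysis of greedy approximation \cite{DT}, we follow a stronger norm of the iterates along with the energy.

We first bound the residual $f=e'(u_n)$. Let $\beta\ge\beta_n$, and let $t$ be the largest $\tau_k$ with $p_k\le\beta$, if there is one. Take $\lambda=t$ and $\kappa=t/\beta$. By the monotonicity properties of $\varphi$,
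\[
\kappa^{-1}(t+\tau_k)\ge M\varphi(t)(1+\tau_k/t)\ge p_k\qquad\text{for all }k .
\]
So $g=\kappa R_tf$ satisfies $M\|g\|_X^2\le\kappa^{-1}\|g\|_t^2=\langle f,g\rangle$. By \eqref{e:X} this step is admissible, and it lowers the energy by at least $\kappa Q_t(f)/2$. In particular admissible steps exist, and $\kappa Q_t(f)\le4\Delta_n$. Keeping only the terms with $\tau_k\le t$, we find
\begin{equation}\label{e:res}
\sum_{p_k\le\beta}f_k^2\le8\beta\Delta_n\qquad\text{for all }\beta\ge\beta_n .
\end{equation}
Let $J_n=\max\{1,\lceil\log_2(\max_kp_k/\beta_n)\rceil\}$. Applying \eqref{e:res} with $\beta=2^j\beta_n$, $j=1,\dots,J_n$, gives
\begin{equation}\label{e:low}
\sum_{p_k>\beta_n}f_k^2/p_k\le16J_n\Delta_n .
\end{equation}

Next we bound the energy. Define
\[
d_n^2=\beta_n\sum_{p_k\le\beta_n}u_{n,k}^2,\qquad
\varepsilon_n=\sum_{p_k\le\beta_n}p_k\hu_k^2 .
\]
By \eqref{e:reg}, $\varepsilon_n\le C\beta_n^\delta$. From \eqref{e:X} we have $\sum_kp_k(u_{n,k}-\hu_k)^2\le2KE_n$, $\sum_kf_k^2/p_k\le2E_n$ and $E_n\le\langle f,u_n-\hu\rangle$. We split the last pairing at $p_k=\beta_n$, and treat $u_n$ and $\hu$ separately for $p_k\le\beta_n$. With \eqref{e:res} and \eqref{e:low} this gives
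\[
E_n\le\sqrt{32KJ_n\Delta_nE_n}+\sqrt{8\Delta_n}\,d_n+\sqrt{2E_n\varepsilon_n}.
\]
Consequently,
\begin{equation}\label{e:prog}
E_n^2\le256\,\Delta_n\big(KJ_nE_n+d_n^2/4\big)\qquad\text{if }E_n\ge8\varepsilon_n .
\end{equation}

The safeguard controls $d_n$. The step $g=\kappa R_\lambda f$ actually taken satisfies
\[
\beta_n\|g\|_H^2\le\kappa^{-1}\|g\|_\lambda^2=\langle f,g\rangle\le2\Delta_n .
\]
Put $\eta_n=1-(\beta_{n+1}/\beta_n)^{1/2}$, which is a decreasing sequence. The sets $\{k,\ p_k\le\beta_n\}$ decrease too, so
\[
d_{n+1}^2\le(1-\eta_n)^2\big(d_n+\sqrt{2\Delta_n}\big)^2\le(1-\eta_n)d_n^2+2\Delta_n/\eta_n .
\]
Thus $D_n=\eta_nd_n^2/4$ and $\Phi_n=E_n+D_n$ satisfy
\begin{equation}\label{e:lyap}
\Phi_n-\Phi_{n+1}\ge\Delta_n/2+\eta_nD_n .
\end{equation}

Let $\gamma_n=\min\{\eta_n,1/(KJ_n)\}$, and suppose that $\Phi_n>16\varepsilon_n$. If $E_n\ge\Phi_n/2$, then \eqref{e:prog} gives $E_n^2\le256\Delta_n\Phi_n/\gamma_n$, and so $\Delta_n\ge\gamma_n\Phi_n/1024$. Otherwise $\eta_nD_n\ge\gamma_n\Phi_n/2$. By \eqref{e:lyap}, we have for every $n$
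\[
\Phi_{n+1}\le\max\big\{(1-\gamma_n/2048)\,\Phi_n,\ 16\varepsilon_n\big\}.
\]
For large $n$ we have $\eta_n\ge a/(5\sqrt n)$ and $J_n\le2a\sqrt n$. Hence $\gamma_n/2048\ge\sigma/(2\sqrt n)\ge\sigma(\sqrt{n+1}-\sqrt n)$. Since also $16\varepsilon_n\le C\exp(-\sigma\sqrt{n+1})$, induction gives $E_n\le\Phi_n\le C\exp(-\sigma\sqrt n)$.
\end{pf}

\section{Determination of the weights and complexity}
\label{sec:choice}

The inner problem of Algorithm \ref{alg:opt} is not convex, but it need not be solved accurately. By \eqref{e:safe} and \eqref{e:Theta}, the best weight in a net $F$, with line search, already gives the factor $1-1/(2\Theta)$. This costs $|F|$ independent elliptic solves and $|F|$ evaluations of the Hessian form. For constant weights, Theorem \ref{th:mix} shows that only an absolute constant is lost in $\Ko$.

One can also dispense with the search, at the price of one elliptic solve per iteration and knowledge of a good distribution. Among steps of classical length, planning ahead brings essentially nothing more.

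\begin{proposition}\label{p:random}
Let $e$ be quadratic and satisfy \eqref{e:mM}.\\
(i) Let $(w_j,\lambda_j)$ be feasible in \eqref{e:Kmix} and $W=\sum_jw_j$. At each iteration, independently, take $\lambda=\lambda_j$ with probability $w_j/W$, and $\kappa=1/\mu(\lambda)$. Then
\[
\mE\|u_n-\hu\|_A^2\le(1-1/W)^n\|u_0-\hu\|_A^2 .
\]
(ii) There is an initial guess from which every sequence of steps with $0<\kappa_n\le1/\mu(\lambda_n)$ needs at least $\Theta/8$ iterations to halve $\|u-\hu\|_A$. This number is at least $\Km/(16\pi)$ for constant weights, and at least $\Km/(128\log(2\nu))$ for the weights of Section \ref{s:cells}.
\end{proposition}
\begin{pf}
By \eqref{e:step} and \eqref{e:safe}, a step with $\kappa\mu(\lambda)\le1$ lowers $\|f\|_*^2$ by at least $\kappa Q_\lambda(f)$. Taking expectations proves (i).

For (ii), take $y\in\cS$ with $\|y\|_*^2\ge\Theta/2$ and $u_0=\hu+A^{-1}y$. With $f_n=e'(u_n)$,
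\[
\langle y,u_n-u_{n+1}\rangle^2\le\kappa_n^2\,\mu(\lambda_n)Q_{\lambda_n}(f_n)\le\|f_n\|_*^2-\|f_{n+1}\|_*^2 .
\]
Summing and using the Cauchy--Schwarz inequality, we get $\langle y,u_0-u_n\rangle\le\sqrt n\,\|y\|_*$. Since $\langle y,u_0-\hu\rangle=\|y\|_*^2$, it follows that $\|u_n-\hu\|_A\ge\|y\|_*-\sqrt n$, whereas $\|u_0-\hu\|_A=\|y\|_*$. Halving thus requires $n\ge\Theta/8$. The last assertion follows from Proposition \ref{p:groth} and Theorem \ref{th:cells}.
\end{pf}

\section{A model problem}
\label{sec:model}

The complexity analysis in \cite{NP} considers energies in which $u$ is the boundary value of an elliptic problem in dimension $d+1$. A typical one is
\[
e(u)=\min\Big\{\int_{\Omega\times(0,\infty)}\mathcal W(\cdot,\nabla w),\ \ w=u\text{ on }\Omega\times\{0\},\ \ w=0\text{ on }\partial\Omega\times(0,\infty)\Big\}-\langle\ell,u\rangle .
\]
Here $\ell\in(H^{1/2})'$, and $\mathcal W(\cdot,p)$ is measurable in space and $C^2$ in $p$. We assume that $\mathcal W$ and $D_p\mathcal W$ vanish at $p=0$ and that $mI\le D_p^2\mathcal W\le MI$. The least Dirichlet integral of an extension of $u$ is $\sum_k\tau_k^{1/2}u_k^2$, and partial minimization preserves both bounds in \eqref{e:X}. So \eqref{e:X} holds with $X=H^{1/2}$, and Theorem \ref{th:root} applies as soon as $\hu\in H^{s'}$ for some $s'>1/2$.

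To test the sharpness of our estimates we take the simplest case. Up to an additive constant it reads
\begin{equation}\label{e:model}
\Omega=(-1,1),\qquad e(u)=\frac12\sum_{k\ge1}b_k(u_k-\hu_k)^2,\qquad b_k=\tau_k^{1/2}=\frac2{\pi k}.
\end{equation}

\subsection{Effect of the resolution}

Restrict \eqref{e:model} to $H={\rm span}\{\psi_1,\dots,\psi_L\}$, $L\ge2$, and use constant weights. Then, with absolute implied constants,
\begin{equation}\label{e:L}
\Ki=1,\qquad \Kf\asymp L^{1/2},\qquad \Ko\asymp\log L .
\end{equation}
Indeed, the Hessian norm is that of $H^{1/2}$, so $\Ki=1$. The condition number for the weight $t$ is $\max_kh_k/\min_kh_k$, where $h_k=b_k+t/b_k$. It is $O(L^{1/2})$ for $t=b_1b_L$. It is never of smaller order, because $h_1+h_L\ge cL^{1/2}h_k$ for $k=\lceil L^{1/2}\rceil$.

Theorem \ref{th:int} now gives $\Ko\le C\log L$. Conversely, put $y_k^2=b_k/8$ if $k\le L$ is a power of two, and $y_k=0$ otherwise. The number $1/h_k$ lies between $\frac12\min\{b_k/t,1/b_k\}$ and $\min\{b_k/t,1/b_k\}$. Summing two geometric series, we get $Q_t(y)\le\max_k1/h_k=\mu(t)$. Hence $\Theta\ge\|y\|_*^2\ge\frac18\log_2L$, and Theorem \ref{th:mix} completes the proof of \eqref{e:L}. In particular, the logarithm in Theorem \ref{th:int} cannot be removed.

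\subsection{Comparison of fixed and varying weights}

We now take $H=H^1_0(-1,1)$, $u_0=0$ and $\hu_k=1/k$, so that $\hu\in H$.

\begin{theorem}\label{th:model}
For problem \eqref{e:model} with these data, the following estimates hold for all large $n$, with positive constants $c$ and $C$.\\
(i) Algorithm \ref{alg:safe} gives $e(u_n)\le\exp(-c\sqrt n)$.\\
(ii) Every sequence of constant weights and real step sizes gives $e(u_n)\ge\exp(-C\sqrt n)$.\\
(iii) Every fixed constant weight gives $e(u_n)\ge cn^{-12}$, with arbitrary step sizes or with conjugate gradients.
\end{theorem}
\begin{pf}
Part (i) follows from Theorem \ref{th:root}. A step multiplies the $k$th coordinate of the error by $1-\kappa b_k/(t+b_k^2)$. If $\rho_k$ denotes the total multiplier after $n$ steps, then
\begin{equation}\label{e:mult}
e(u_n)=\frac1\pi\sum_kk^{-3}\rho_k^2 .
\end{equation}

(ii) We use a discrete form of Newman's argument \cite{New}. If $\kappa\ge2\sqrt t$, let $\alpha,\alpha'>0$ be the roots of $b^2-\kappa b+t$. Otherwise put $\alpha=\alpha'=\sqrt t$. In both cases
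\[
\frac{|b^2-\kappa b+t|}{b^2+t}\ge\frac{|b-\alpha|}{b+\alpha}\cdot\frac{|b-\alpha'|}{b+\alpha'},\qquad b>0 .
\]
Hence there are $\xi_1,\dots,\xi_{2n}>0$ with $|\rho_k|\ge\prod_i|k-\xi_i|/(k+\xi_i)$ for all $k$. Put
\[
\phi_\xi(x)=\frac1x\log\frac{x+\xi}{|x-\xi|}=\frac1x\log\Big(1+\frac{2\min\{x,\xi\}}{|x-\xi|}\Big),
\qquad \int_0^\infty\phi_\xi(x)\,dx=\frac{\pi^2}2 .
\]
If $|k-\xi|\ge1$ and $|x-k|\le1/2$, the second expression shows that $\phi_\xi(x)\ge\frac29\phi_\xi(k)$. Call $k$ good if $|k-\xi_i|\ge1$ for all $i$. Then
\[
\sum_{k\text{ good}}\frac1k\sum_{i=1}^{2n}\log\frac{k+\xi_i}{|k-\xi_i|}\le\frac{9\pi^2}2\,n .
\]
At most $4n$ integers are not good. So the sum of $1/k$ over the good $k\le\exp(\sqrt n)$ is at least $\sqrt n-1-\log(4n)$, which exceeds $\sqrt n/2$ for large $n$. One such $k$ therefore satisfies $|\rho_k|\ge\exp(-9\pi^2\sqrt n)$, and (ii) follows from \eqref{e:mult}.

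(iii) With a fixed weight $t$ we have $\rho_k=p(w_k)$, where $w_k=b_k/(t+b_k^2)$ and $p$ is a polynomial of degree at most $n$ with $p(0)=1$. Let $l=8n^2$, with $n$ so large that $b_l^2\le t$. For $k\ge l$ the sequence $w_k$ decreases, and
\[
w_l\ge\frac1{\pi tl},\qquad w_k-w_{k+1}\le\frac2{\pi tl^2},\qquad w_{l^2}\le\frac2{\pi tl^2}.
\]
Thus every point of $[0,w_l]$ is within $2w_l/l$ of some $w_k$ with $l\le k\le l^2$. Markov's inequality states that $\max|p'|\le2n^2w_l^{-1}\max|p|$ on this interval. So one of these $k$ has $|\rho_k|\ge\frac12\max|p|\ge\frac12$, and \eqref{e:mult} gives $e(u_n)\ge l^{-6}/(4\pi)$.
\end{pf}

\section{Conclusions}
\label{sec:final}

We have determined the worst-case rate per step of the gradient method with an optimized Sobolev inner product. It is governed by the best additive preconditioner that can be assembled from the available Riesz maps. The acceleration is thus of multilevel type: no single inner product has to resemble the Hessian, provided that different ones do so at different scales. For constant weights this happens, up to a logarithm, exactly when the Hessian defines an interpolation norm between $L^2$ and $H^1$. The gain over every fixed weight can then be exponential, and it persists for non-quadratic energies with rough coefficients.

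Two questions remain open. First, we do not know whether the factor $\nu^2\log(2\nu)$ in Theorem \ref{th:cells} can be replaced by a constant depending only on the partition. Second, like Theorem \ref{th:kan}, our two-sided estimates concern the worst single step. We have lower bounds over many iterations for steps of classical length (Proposition \ref{p:random}) and for arbitrary steps in the model problem (Theorem \ref{th:model}). We do not know whether, for a general Hessian, Algorithm \ref{alg:opt} has an orbit along which the worst rate persists.

\begin{thebibliography}{99}
\bibitem{Bang} T. Bang. A solution of the ``plank problem''. {\em Proc. Amer. Math. Soc.}, 2:990--993, 1951.
\bibitem{BL} J. Bergh and J. L\"ofstr\"om. {\em Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{BP} A. Bonito and J. E. Pasciak. Numerical approximation of fractional powers of elliptic operators. {\em Math. Comp.}, 84:2083--2110, 2015.
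\bibitem{BK} Yu. A. Brudnyi and N. Ya. Krugljak. {\em Interpolation Functors and Interpolation Spaces I}. North-Holland, 1991.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. {\em Adv. Comput. Math.}, 5:173--187, 1996.
\bibitem{GCYU} W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem{Gow} R. M. Gower. Sketch and project: randomized iterative methods for linear systems and inverting matrices. arXiv:1612.06013, 2016.
\bibitem{GO} M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. {\em Linear Algebra Appl.}, 437:1596--1610, 2012.
\bibitem{HHP} P. Henning, L. Huynh, and D. Peterseim. Metric-driven numerical methods. arXiv:2512.10083, 2025.
\bibitem{Jan} S. Janson. Minimal and maximal methods of interpolation. {\em J. Funct. Anal.}, 44:50--73, 1981.
\bibitem{Kan} L. V. Kantorovich. Functional analysis and applied mathematics. {\em Uspekhi Mat. Nauk}, 3(6):89--185, 1948.
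\bibitem{KN} J. Kar\'atson and J. W. Neuberger. Newton's method in the context of gradients. {\em Electron. J. Differential Equations}, No. 124, 2007.
\bibitem{KPSH} F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{NRT} A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. {\em Math. Program.}, 86:463--473, 1999.
\bibitem{Neu} J. W. Neuberger. {\em Sobolev Gradients and Differential Equations}. Springer, 2nd edition, 2010.
\bibitem{New} D. J. Newman. Rational approximation to $|x|$. {\em Michigan Math. J.}, 11:11--14, 1964.
\bibitem{NP} A. Novruzi and B. Protas. A gradient method in a Hilbert space with an optimized inner product: achieving a Newton-like convergence. arXiv:1803.02414, 2018.
\bibitem{PR} D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. {\em J. Soc. Indust. Appl. Math.}, 3:28--41, 1955.
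\bibitem{Pis} G. Pisier. Grothendieck's theorem, past and present. {\em Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{PBH} B. Protas, T. R. Bewley, and G. Hagen. A computational framework for the regularization of adjoint analysis in multiscale PDE systems. {\em J. Comput. Phys.}, 195:49--89, 2004.
\bibitem{ZZ} S. Zheng and X. Zhang. Riemannian Hessian analysis of Sobolev gradient flows for the Gross--Pitaevskii ground state problem. arXiv:2610.12833, 2026.
\end{thebibliography}

\end{document}
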